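\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}

\title{\bf Finding the Modes Suffices:\\ Learning Multimodal Optimal Policies via Diffusion Models}
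\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion policies are used in reinforcement learning (RL) because good behavior can be multimodal. It has remained unclear when such behavior can be learned efficiently in a high-dimensional action space. Random actions do not cover the good ones, and log-Sobolev constants are exponentially small once the modes separate.

We prove that it is enough to find the modes. We consider episodic entropy-regularized RL with exploratory starts over states, where the critic and score classes need only represent the optimal solution. Suppose that the optimal policy is a mixture of components that each satisfy a Poincar\'e inequality, and that noisy action gradient on the optimal values reaches every component. Our algorithm, ReDIPO, then learns an $\epsilon$-optimal diffusion policy with polynomially many episodes and supervised learning calls. The bound does not depend on the number, weights or separation of the modes, and it needs no coverage of actions.

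This follows from a general reduction with a sharp threshold. If the one-state bandits defined by the optimal values can be solved at rate $n^{-\omega}$ with $\omega>1/2$, the RL problem is polynomial. At $\omega=1/2$ it can be exponentially hard. Finally, we show that the discounted problem is exponentially hard even when the optimal policy satisfies a log-Sobolev inequality.
\end{abstract}

\section{Introduction}

Yang et al.~\cite{dipo} proposed DIPO, an online RL algorithm that alternates two operations. It moves stored actions along the gradient of a critic (the \emph{action gradient}), and it fits a diffusion model to the moved actions. Their theorem shows that a diffusion model reproduces a given policy, if that policy satisfies a log-Sobolev inequality (LSI). It does not say that the loop finds a good policy. Later analyses of the action gradient \cite{siska,zhu} assume exact values and rely on an LSI along the whole trajectory. Such rates deteriorate exponentially on well-separated modes, which is the case that motivates diffusion policies.

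Three questions are left open. Can a multimodal optimal policy be learned from polynomially many episodes? Which property of the action space decides this? Is it enough to make assumptions about the optimal policy alone?

\subsection{Our Main Work}

\textbf{Learning Multimodal Optimal Policies.} Theorem \ref{thm:main} gives an end-to-end guarantee for a diffusion policy trained with the action gradient. Its cost is polynomial in the action dimension, the horizon and the inverse temperature. The action gradient has to reach each mode, but it never has to move mass between modes. The diffusion model then recovers the weights. To our knowledge, this is the first polynomial guarantee for diffusion policies that allows separated modes and does not assume that the good actions are covered.

\textbf{A Sharp Threshold.} The action gradient can be replaced by any search procedure for a single state (Theorem \ref{thm:search}). Consequently, a bandit algorithm with error $n^{-\omega}$, $\omega>1/2$, lifts to a polynomial RL algorithm with general function approximation (Theorem \ref{thm:bandit}). No such lifting exists at $\omega=1/2$ (Theorem \ref{thm:half}).

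\textbf{Episodic versus Discounted Problems.} Apart from state coverage, our assumptions concern only the optimal solution. This is possible because the horizon is finite. Theorem \ref{thm:disc} shows that discounted problems can need exponentially many samples even when the optimal policy satisfies an LSI.

\subsection{Paper Organization}

Section \ref{sec:rl} fixes the setting and Section \ref{sec:mot} explains the obstacles. Section \ref{sec:theory} states the guarantees and Section \ref{sec:alg} gives the algorithm. Section \ref{sec:related} discusses earlier work and Section \ref{sec:lower} states the lower bounds. All proofs are in the appendix.

\section{Reinforcement Learning}\label{sec:rl}

We consider an episodic Markov decision process (MDP) with horizon $H$, an arbitrary measurable state space and action space $\R^p$. It has initial distribution $d_0$, transition kernels $P_h$, and rewards in $[0,1]$ with means $r_h(s,a)$. Let $\xi=\calN(0,I_p)$ and fix a temperature $\tau\in(0,1]$. The objective is
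\[
J(\pi)=\E_\pi\sum_{h=1}^H\Big[r_h(s_h,a_h)-\tau\KL\big(\pi_h(\cdot|s_h)\,\|\,\xi\big)\Big].
\]
A \emph{landscape} is a bounded function $g:\R^p\to\R$, and $\pi_g\propto e^g\xi$ is its Gibbs distribution. The optimal values, divided by $\tau$, satisfy $v_{H+1}=0$ and
\[
q_h(s,a)=\frac{r_h(s,a)}{\tau}+\int v_{h+1}(s')P_h(\dd s'|s,a),\qquad v_h(s)=\log\int e^{q_h(s,a)}\xi(\dd a).
\]
They lie in $[0,B]$, where $B=H/\tau$. The optimal policy is $\pi_h^\star(\cdot|s)=\pi_{q_h(s,\cdot)}$. With $J^\star=J(\pi^\star)$, telescoping gives the standard identity
\begin{equation}\label{eq:pdl}
J^\star-J(\pi)=\tau\sum_{h=1}^H\E_\pi\KL\big(\pi_h(\cdot|s_h)\,\|\,\pi_h^\star(\cdot|s_h)\big).
\end{equation}

Our subject is exploration over actions. For states we use the pushforward coverage condition of \cite{xie,kls}.

\begin{assumption}[Exploratory Starts]\label{ass:cov}
The learner can start an episode at any step $h$ from a random state $s\sim\mu_h$. Moreover $d_0\le C\mu_1$, and $P_h(\cdot|s,a)\le C\mu_{h+1}$ for all $h<H$, $s$ and $a$.
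\end{assumption}

If $\mu_h$ is produced by running a fixed policy for $h-1$ steps, the interaction is ordinary online RL. The learner never needs to return to a state it has seen.

\section{Motivation: A View from Mode Search}\label{sec:mot}

With noise added, the action gradient on a landscape $g$ is the Langevin diffusion
\begin{equation}\label{eq:flow}
\dd X_t=\big(\nabla g(X_t)-X_t\big)\dd t+\sqrt2\,\dd W_t,\qquad X_0\sim\xi .
\end{equation}
Write $\rho_t$ for the law of $X_t$. The flow can reach actions of exponentially small probability under $\xi$. Two obstacles remain.

\textbf{The flow does not weigh the modes.} The mass it sends to a mode reflects the size of the basin, and correcting that mass across a deep valley takes exponential time. Importance weights could correct it, but they require the density of $\rho_t$. That density is unknown and need not belong to any class we have. We will instead cover the visited actions with a list of diffusion models. The list need not approximate $\rho_t$. It only has to dominate $\pi^\star$, and its likelihood is explicit.

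\textbf{The learner sees the wrong landscape.} Returns are generated by learned policies, so they estimate $q_h$ with some bias $\delta$. If the search then misses a mass $\zeta$ of $\pi_h^\star$, we will show that step $h$ adds about $\delta^2+\zeta$ to the bias at earlier steps. Errors therefore stay small when \emph{the bias that the search tolerates is larger than the mass that it misses}. This comparison is the source of the threshold.

\section{Diffusion Policy}\label{sec:theory}

\subsection{Path Likelihood of Diffusion Policy}

Fix a step size $\eta>0$, a reverse length $K$ and a constant $L\ge1$. Put $\sigma^2=1-e^{-2\eta}$. We write a score estimator as $\psi(s,x,k)-x$ and require
\begin{equation}\label{eq:clip}
\|\psi(s,x,k)\|\le Le^{-(K-k)\eta},\qquad k=0,\dots,K-1 .
\end{equation}
The DDPM sampler \cite{ho} draws $x_0\sim\xi$, iterates
\begin{equation}\label{eq:ddpm}
x_{k+1}=e^{-\eta}x_k+\sigma(b_k+z_k),\qquad b_k=\sigma e^{\eta}\psi(s,x_k,k),\quad z_k\sim\xi,
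\end{equation}
and plays $x_K$. By \eqref{eq:clip}, $\sum_k\|b_k\|^2\le L^2$. Let $\Pi_\psi(\cdot|s)$ be the law of the path $x=(x_0,\dots,x_K)$. Let $\Gamma=\Pi_0$, which is a stationary Ornstein--Uhlenbeck chain. With $w_k=(x_{k+1}-e^{-\eta}x_k)/\sigma$,
\[
\ell_\psi(s,x):=\log\frac{\dd\Pi_\psi(\cdot|s)}{\dd\Gamma}(x)=\frac12\sum_{k=0}^{K-1}\big(\|w_k\|^2-\|w_k-b_k\|^2\big).
\]
To \emph{noise} an action $a$ is to draw a path from $\Gamma(\cdot|x_K=a)$, that is, to run the forward process from $a$. Maximizing $\ell_\psi$ on noised actions is denoising score matching. Noising the optimal policy gives
\[
\Pi_h^\star(\dd x|s)=e^{q_h(s,x_K)-v_h(s)}\,\Gamma(\dd x).
\]

\begin{proposition}\label{prop:rep}
Let $q_h(s,\cdot)$ be $L$-Lipschitz, and let $\psi^\star(s,x,k)-x$ be the score of $x_k$ under $\Pi^\star_h(\cdot|s)$. Then $\psi^\star$ satisfies \eqref{eq:clip}, and at the state $s$, for every $\psi$,
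\[
\KL(\Pi_h^\star\|\Pi_\psi)\le\underbrace{\tfrac12L^2e^{-2K\eta}}_{\mathrm{initialization}}+\underbrace{L^2\eta}_{\mathrm{discretization}}+\underbrace{\tfrac12\sigma^2e^{2\eta}\textstyle\sum_k\E_{\Pi_h^\star}\|(\psi-\psi^\star)(s,x_k,k)\|^2}_{\mathrm{score\ error}} .
\]
\end{proposition}

\subsection{Convergence Analysis with Action Gradient}

\begin{assumption}[Realizability of the Optimum]\label{ass:real}
We are given a finite class $\calF$ of critics with values in $[0,B]$ and a finite class $\calG$ of functions satisfying \eqref{eq:clip}. For each $h$ there are $f_h^\circ\in\calF$ and $\psi_h^\circ\in\calG$ with
\[
\|f_h^\circ-q_h\|_\infty\le\eapp,\qquad \E_{s\sim\mu_h}\KL\big(\Pi_h^\star(\cdot|s)\,\|\,\Pi_{\psi_h^\circ}(\cdot|s)\big)\le\eapp .
\]
\end{assumption}

By Proposition \ref{prop:rep}, for Lipschitz $q_h$ the second condition only asks that $\calG$ approximate the optimal score in mean square, with polynomial $K$. The classes need not represent any intermediate policy or value. An \emph{oracle call} minimizes an empirical average of a given loss over $\calF$ or $\calG$.

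We say that $\pi$ is \emph{$\nu$-Poincar\'e} if $\nu\Var_\pi(\varphi)\le\int\|\nabla\varphi\|^2\dd\pi$ for all $\varphi\in C_c^\infty$. This is implied by the $\nu$-LSI.

\begin{assumption}[Reachable Modes]\label{ass:modes}
Every landscape $g=q_h(s,\cdot)$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient. Its Gibbs distribution is a finite or countable mixture of $\nu$-Poincar\'e distributions $\pi_i$. At time $T_0$, the flow \eqref{eq:flow} satisfies
\begin{equation}\label{eq:reach}
\pi_i\big\{\dd\rho_{T_0}/\dd\pi_g\ge\alpha\big\}\ge\alpha\qquad\text{for every }i .
\end{equation}
\end{assumption}

The mixture is unknown and may change with $h$ and $s$. The learner knows only the numerical constants in the assumptions.

\begin{proposition}\label{prop:ex}
Condition \eqref{eq:reach} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The flow lands in each mode: $\int\min(\rho_{T_0},\pi_i)\ge\sqrt{8\alpha}$ for all $i$. The weights are arbitrary.
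\item[(b)] A finite group of orthogonal maps preserves $g$ and permutes the $\pi_i$ transitively. Then one can take $\alpha=1/2$ and $T_0=(B+3)/(2\nu)$.
\end{enumerate}
\end{proposition}

Case (b) allows exponentially many modes with arbitrarily deep valleys between them. With the trivial group, it includes every optimal policy that satisfies the LSI assumption of \cite{dipo}.

\begin{theorem}[Learning Multimodal Optimal Policies]\label{thm:main}
There is a polynomial $\mathsf P$ in
\[
C,\ H,\ 1/\tau,\ p,\ L,\ \beta,\ 1/\nu,\ 1/\alpha,\ T_0,\ 1/\epsilon
\]
with the following property. Let Assumptions \ref{ass:cov}, \ref{ass:real} and \ref{ass:modes} hold with $\eapp\le1/\mathsf P$. With probability at least $1-\lambda$, ReDIPO with the action gradient returns a diffusion policy $\hat\pi$ such that
\[
J^\star-J(\hat\pi)\le\epsilon .
\]
It uses at most $\mathsf P\log(2|\calF||\calG|/\lambda)$ episodes and $\mathsf P$ oracle calls. The remaining computation is polynomial in these quantities and $K$.
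\end{theorem}

The output is one element of $\calG$ for each step, so playing an action needs neither a critic nor a search. The ratio $\pi^\star/\xi$ and the mixing time of \eqref{eq:flow} may both be exponential in $1/\tau$. Neither enters the bound.

\subsection{Convergence Analysis with General Search}

\begin{definition}\label{def:search}
A \emph{searcher} is a randomized procedure that queries $n$ actions adaptively, receives a number for each, and outputs an action. It \emph{$(\kappa,\zeta,\theta)$-covers} a landscape $g$ if the following holds. Whenever the $i$-th query is answered by a function $g_i$ with $\|g_i-g\|_\infty\le\theta$, the law $\rho$ of the output satisfies
\[
\pi_g(E)\le\kappa\rho(E)+\zeta\qquad\text{for all measurable }E .
\]
\end{definition}

Here $\theta$ is the tolerated bias and $\zeta$ is the missed mass. Most outputs of the searcher may be useless, and its density need not be computable.

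\begin{theorem}[Reduction to Search]\label{thm:search}
There is an absolute constant $c_0\ge1$ with the following property. Let $\kappa\ge1$ and $\zeta\in(0,1/3]$, and let Assumptions \ref{ass:cov} and \ref{ass:real} hold with $\eapp\le\zeta$. Suppose that for each $h$ we have an $n$-query searcher that $(\kappa,\zeta,\theta)$-covers $q_h(s,\cdot)$ for every $s$. Put $U=B+L^2+\log(\kappa/\zeta)$, and suppose that
\begin{equation}\label{eq:cond}
\delta:=c_0\,CHU^2\zeta\ \le\ \min\{\theta/4,\ \sqrt\zeta\}.
\end{equation}
Then ReDIPO achieves $J^\star-J(\hat\pi)\le\tau\delta$ with probability at least $1-\lambda$. It uses $\mathrm{poly}(n,\kappa,1/\zeta)$ oracle calls and $\mathrm{poly}(n,\kappa,1/\zeta)\log(2|\calF||\calG|/\lambda)$ episodes.
\end{theorem}

Now consider the bandit problem in which a query $a$ returns $g(a)+\calN(0,1)$. A family $\calL$ of landscapes has \emph{bandit rate} $(A,\omega)$, with $A\ge1$, if for every $n$ some $n$-query procedure outputs an action whose law $\rho$ satisfies
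\[
\KL(\rho\|\pi_g)\le An^{-\omega}\qquad\text{for all }g\in\calL .
\]
By \eqref{eq:pdl}, the left side is the suboptimality, divided by $\tau$, in a problem with one state and one step.

\begin{theorem}[Reduction to Bandits]\label{thm:bandit}
Fix $\omega>1/2$. Replace Assumption \ref{ass:modes} by the condition that, for each $h$, all landscapes $q_h(s,\cdot)$ lie in a known family with bandit rate $(A,\omega)$. Then Theorem \ref{thm:main} holds with a searcher built from the bandit procedure, and with $\mathsf P$ a polynomial in $C,H,1/\tau,L,A,1/\epsilon$. The computation includes polynomially many runs of that procedure.
\end{theorem}

\section{ReDIPO: Reweighted Diffusion Policy for Model-Free RL}\label{sec:alg}

ReDIPO learns $\psi_H,\dots,\psi_1$ in this order. Fix $h$, and suppose that $\psi_j$ is known for $j>h$. Every estimate below uses fresh samples, with states drawn from $\mu_h$. The sample sizes are given in Appendix \ref{app:search}.

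\subsection{Training the Critic}

After playing $a$ at $s$, we follow the learned policies. We record the rewards $R_j$, the states $s_j$ and the denoising paths $x^{(j)}$, and form the return
\[
Y=\frac1\tau\sum_{j\ge h}R_j-\sum_{j>h}\ell_{\psi_j}(s_j,x^{(j)}).
\]
The path likelihood stands in for the entropy, which we cannot compute.

The routine $\textsc{Critic}(\iota)$ takes a rule for choosing $a$ given $s$, and starts from $f=0$. For $f'\in\calF$, let $f\langle f'\rangle$ be the pointwise projection of $f$ onto $[f'-2\delta,f'+2\delta]$. In each round, the routine finds the $f'$ for which $f\langle f'\rangle$ has the smallest empirical squared error against $Y$. If this improves on $f$ by more than $2\iota\delta^2/3$, it replaces $f$ by $f\langle f'\rangle$. Otherwise it returns $f$.

\subsection{Policy Improvement of ReDIPO}

Let $N=\lceil\kappa B/\zeta\rceil$ and $m=\lceil e^3(N+1)/\zeta\rceil$. We write $\vee$ for maximum and $\wedge$ for minimum.

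\begin{enumerate}
\item \textbf{Search.} For $i=1,\dots,n$, run the searcher at $s$ with answers $f_1(s,\cdot),\dots,f_{i-1}(s,\cdot)$, and train $f_i=\textsc{Critic}(\zeta/(\kappa n))$ on its $i$-th query. Let $\sfS$ be the law of $(s,x)$, where $x$ is obtained by noising the final output.
\item \textbf{Cover.} Put $\psi^0=0$ and $\bar\ell_0=0$. For $j=1,\dots,N$, choose $\psi^j\in\calG$ to maximize the empirical mean, on a sample from $\sfS$, of
\[
\bar\ell_j=\bar\ell_{j-1}\vee(\ell_{\psi^j}\wedge B).
\]
Let $\bar\Pi$ be the uniform mixture of $\Pi_{\psi^0},\dots,\Pi_{\psi^N}$. Its density relative to $\Gamma$ is $\Phi=\frac1{N+1}\sum_j\exp(\ell_{\psi^j})$.
\item \textbf{Reweight.} Train $f=\textsc{Critic}(\zeta/m)$ on the actions of $\bar\Pi$. Given $s$, draw $m$ paths from $\bar\Pi(\cdot|s)$ and select one with probability proportional to $e^{f(s,x_K)}/\Phi(s,x)$. Let $\sfR$ be the law of $s$ and the selected path.
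\item \textbf{Refit.} Choose $\psi_h\in\calG$ to maximize the empirical mean of $\ell_\psi$ on a sample from $\sfR$.
\end{enumerate}

For Theorem \ref{thm:main}, the searcher draws $a\sim\xi$ and repeats the noisy action gradient step
\begin{equation}\label{eq:ag}
a\leftarrow e^{-\Delta}a+(1-e^{-\Delta})\widehat\nabla(a)+\sqrt{1-e^{-2\Delta}}\,z,\qquad z\sim\xi .
\end{equation}
Here $\widehat\nabla(a)$ is the vector of central difference quotients of the critics, which costs $2p$ queries. The searcher stops at a time drawn uniformly from an interval $[T_0,T]$, shortening the last step accordingly.

\section{Related Work}\label{sec:related}

\subsection{Diffusion Policies and Action Gradient}

The noisy action gradient is also called Wasserstein policy gradient. \v{S}i\v{s}ka and Zhang \cite{siska} and Zhu, Gao and Li \cite{zhu} prove its convergence in discounted problems with exact values. The global rate in \cite{zhu} comes from a bounded-perturbation LSI, whose constant is exponential in the range of the values divided by $\tau$. The constant of the optimal policy governs their local rate. Theorem \ref{thm:disc} shows that it cannot govern the global cost of any sample-based method in that setting.

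Jiao et al.\ \cite{jiao} give finite-sample bounds for a diffusion actor relative to a covered comparison policy. Vu et al.\ \cite{vu} study the trade-off between approximation and estimation for diffusion policies. Our question is how good actions are found when they are not covered. Path likelihoods have been used in place of the entropy in \cite{dime}.

\subsection{Reinforcement Learning under Realizability}

Backward induction on sampled returns is due to Bagnell et al.\ \cite{psdp}. It can fail under realizability alone \cite{kls}. That regularization makes value errors act only to second order is known \cite{grill,fmr}, and we use this fact. The closest result is that of Foster, Mhammedi and Rohatgi \cite{fmr}. They learn MDPs with linear optimal soft values using resets, in time polynomial in the coverage of the optimal actions by the reference policy. That coverage can be exponentially poor here. Conditions on the optimal landscape alone also appear in the finite-horizon policy gradient analysis of \cite{br}.

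A guarantee like Lemma \ref{lem:critic} was proved for a min-max estimator by Amortila, Cao and Krishnamurthy \cite{ack}. We obtain it by a potential argument in the style of \cite{multical}. The geometric decay of the signal in Theorem \ref{thm:half} is an idea from \cite{weisz}.

\subsection{Multimodal Sampling}

Provable samplers for mixtures use extra structure, such as components of a common shape \cite{glr} or an initialization from samples of the target \cite{klv}. Combining local dynamics with a learned density to weigh modes is an established practice \cite{gabrie}. Our covering step is related to greedy mixture fitting \cite{libarron}. It gives a guarantee when only the target belongs to the model class.

\section{Lower Bounds}\label{sec:lower}

Both bounds hold with $2p$ states, known transitions and deterministic rewards. The learner may query any step, state and action, which is stronger access than our algorithm uses.

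\subsection{The Exponent $1/2$ Is Sharp}

\begin{theorem}\label{thm:half}
For every $p\ge6$ there is a family of MDPs with $H=p$ and $\tau=1/(3p)$ that has the following properties. Assumption \ref{ass:cov} holds with $C=2$. Assumption \ref{ass:real} holds with $L=3p+1$, $\log(|\calF||\calG|)=O(p)$ and arbitrarily small $\eapp$. At each step, the landscapes lie in a known family with bandit rate $(O(p^4),1/2)$.

Every algorithm with at most $2^{p-2}$ queries has, on some member of the family, $J^\star-J(\hat\pi)\ge1/(12p)$ with probability greater than $1/2$.
\end{theorem}

\subsection{Isoperimetry Does Not Suffice under Discounting}

In the discounted problem, policies are stationary and $J(\pi)=\E_\pi\sum_{t\ge0}\gamma^t[r-\tau\KL(\pi\|\xi)]$. The normalized optimal values are the unique bounded solution of $q=r/\tau+\gamma Pv$ and $v=\log\int e^q\dd\xi$.

\begin{theorem}\label{thm:disc}
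For every $p\ge20$ there is a family of $2^p$ discounted MDPs with $\gamma=1/2$, $1/\tau=O(p)$ and $C=2$ that has the following properties. Every landscape $q(s,\cdot)$ is $O(\sqrt p)$-Lipschitz with an $O(1)$-Lipschitz gradient. Every $\pi^\star(\cdot|s)$ is $\frac14$-Poincar\'e and satisfies an LSI with constant $\Omega(1/p)$.

Every algorithm with at most $e^{p/5}/4$ queries has, on some member of the family, $J^\star-J(\hat\pi)\ge1/2$ with probability greater than $1/2$.
\end{theorem}

The optimal critics and scores of this family form classes of size $2^p$. So every hypothesis of Theorem \ref{thm:main} holds with polynomial constants, except for the finite horizon.

\section{Conclusion}

A diffusion policy can learn a multimodal optimal policy at polynomial cost whenever the action gradient reaches its modes. In general, the one-state problem controls the episodic problem when its rate exponent exceeds $1/2$, and this threshold is exact in the worst case.

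The guarantees concern the regularized objective and rely on exploratory starts and an optimization oracle. The polynomials are large, and we have not tried to reduce them. The results are for ReDIPO and do not assert convergence of the original DIPO.

\appendix

\section{Review on Notations}

The letter $c$ denotes an absolute constant that may change from line to line. The Hellinger distance is defined by $\He^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$. It is a metric, it decreases under Markov kernels, and
\begin{equation}\label{eq:he}
\He^2\le\KL,\qquad\He^2\le2\TV,\qquad P(E)\le2Q(E)+2\He^2(P,Q).
\end{equation}
We abbreviate $\int(\dd P/\dd Q)^2\dd Q$ as $\int P^2/Q$.

We use Hoeffding's inequality in the following form. If $M$ random variables have sub-Gaussian norms at most $V$, then $\lceil cV^2t^{-2}\log(2M/\lambda)\rceil$ samples estimate all their means within $t$, with probability at least $1-\lambda$.

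\section{Auxiliary Results}

\subsection{Change of Measure}

\begin{lemma}\label{lem:shift}
Let $P$ and $Q$ be the laws of two processes driven by standard Gaussian increments or by Brownian motion. Suppose that they differ only by adapted shifts of the noise, of total squared size at most $A$ on every path. Then $\int P^2/Q\le e^A$. If $A\le1$, then $P(E)\le t+eQ(E)/(4t)$ for all $E$ and $t>0$.
\end{lemma}
\begin{proof}
Under $Q$ we have $\dd P/\dd Q=e^{M-\langle M\rangle/2}$, where $M$ is the stochastic sum or integral of the shifts and $\langle M\rangle\le A$. Its square is $e^{2M-2\langle M\rangle}e^{\langle M\rangle}$, and the first factor has mean one. If $A\le1$, Cauchy--Schwarz gives $P(E)\le\sqrt{eQ(E)}\le t+eQ(E)/(4t)$.
\end{proof}

The next lemma is a variant of an inequality in \cite{ws}.

\begin{lemma}\label{lem:hk}
If $\int P^2/Q\le e^A$ and $0<t\le1/e$, then $\KL(P\|Q)\le(2+A+\log\frac1t)(\He^2(P,Q)+t)$.
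\end{lemma}
\begin{proof}
Let $r=\dd P/\dd Q$ and $u=A+\log(1/t)\ge1$. We have $\KL(P\|Q)=\int(r\log r-r+1)\dd Q$. Where $r\le e^u$, use the elementary inequality
\[
r\log r-r+1\le(2+\log_+r)(\sqrt r-1)^2 .
\]
Where $r>e^u$, the integrand is at most $r\log r\le ue^{-u}r^2$, whose integral is at most $ut$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rep}}

The martingale argument is in the spirit of \cite{benton}. Drop $h$ and $s$. Let $\phi_k(x)=\E_\Gamma[e^{q(x_K)-v}\,|\,x_k=x]$. This is the density of $x_k$ under $\Pi^\star$ relative to $\xi$, so $\psi^\star_k=\nabla\log\phi_k$. Differentiating under the integral gives
\[
\psi_k^\star(x_k)=e^{-(K-k)\eta}M_k,\qquad M_k=\E_{\Pi^\star}[\nabla q(x_K)\,|\,x_k].
\]
The chain $\Pi^\star$ is Markov, so $M_k$ is a martingale bounded by $L$. This proves \eqref{eq:clip}.

Given $x_k$, the variable $w_k$ has density $\phi_{k+1}(e^{-\eta}x_k+\sigma w)/\phi_k(x_k)$ relative to $\xi$. By Gaussian integration by parts, its mean is $\sigma\E[\psi_{k+1}^\star|x_k]=\sigma e^\eta\psi^\star_k=:b_k^\star$. By the Gaussian LSI, its expected divergence from $\calN(b_k^\star,I)$ is at most
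\[
\tfrac12\E\|\sigma\psi_{k+1}^\star-b_k^\star\|^2\le\tfrac12\sigma^2\E\|M_{k+1}-M_k\|^2 .
\]
These terms sum to at most $\sigma^2L^2/2\le\eta L^2$. The same LSI bounds the divergence of $x_0$ from $\xi$ by $\frac12L^2e^{-2K\eta}$. Since $b_k^\star$ is the conditional mean, replacing it by $b_k$ adds exactly $\frac12\|b_k-b_k^\star\|^2$. The chain rule for $\KL$ finishes the proof.\qed

\section{Proof of Theorem \ref{thm:search}}\label{app:search}

By \eqref{eq:cond}, $\zeta\le\delta\le1$, and each of $C,H,B,L$ is at most $1/\zeta$. Put $D_j(s)=\KL(\Pi_{\psi_j}(\cdot|s)\|\Pi_j^\star(\cdot|s))$. We prove by backward induction that
\begin{equation}\label{eq:ind}
\E_{\mu_j}D_j\le\frac{\delta}{CH}.
\end{equation}
Under any policy, the law of $s_j$ is at most $C\mu_j$. So \eqref{eq:ind}, data processing and \eqref{eq:pdl} give $J^\star-J(\hat\pi)\le\tau\delta$.

Fix $h$ and assume \eqref{eq:ind} for all $j>h$. We drop the index $h$ from $q,v,f^\circ,\psi^\circ,\Pi^\star$. All path laws below are joint laws with $s\sim\mu_h$.

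The algorithm makes $\mathrm{poly}(n,\kappa,1/\zeta)$ rounds of estimation. In each round we specify an inverse polynomial accuracy and check that the losses have polynomial sub-Gaussian norm. Hoeffding's inequality, applied conditionally on the past, and a union bound then give the stated number of episodes. We work on the event that all estimates are accurate.

We need one tail bound. If $x\sim\Pi_{\psi'}$, with shifts $b_k'$, then $\ell_\psi=\sum_k\langle b_k,z_k\rangle+\sum_k(\langle b_k,b_k'\rangle-\frac12\|b_k\|^2)$. Hence
\begin{equation}\label{eq:tail}
\Pi_{\psi'}\big(|\ell_\psi|>2L^2+t\big)\le2e^{-t^2/(2L^2)} .
\end{equation}

\subsection{Accuracy of the Critic}

\begin{lemma}\label{lem:critic}
For any rule for choosing actions, $\textsc{Critic}(\iota)$ stops within $1+3B^2/(\iota\delta^2)$ rounds. Under that rule, its output satisfies $\Pro(|f-q|>4\delta)\le\iota$.
\end{lemma}
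\begin{proof}
For $j>h$ we have $D_j(s_j)=\E[\ell_{\psi_j}-q_j(s_j,a_j)\,|\,s_j]+v_j(s_j)$. By the Bellman equation,
\[
\E\big[R_j/\tau-\ell_{\psi_j}+v_{j+1}(s_{j+1})\,\big|\,s_j\big]=v_j(s_j)-D_j(s_j).
\]
Summing over $j$ gives
\[
\bar Y(s,a):=\E[Y|s,a]=q(s,a)-\sum_{j>h}\E[D_j(s_j)\,|\,s,a].
\]
Given $(s,a)$, the law of $s_j$ is at most $C\mu_j$. So \eqref{eq:ind} gives $q-\delta\le\bar Y\le q$ \emph{at every} $(s,a)$, and therefore $|\bar Y-f^\circ|\le2\delta$.

Let $\mathcal R(f)=\E[f^2-2fY]=\E(f-\bar Y)^2-\E\bar Y^2$. All iterates take values in $[0,B]$, since $f\langle f'\rangle$ lies between $f$ and $f'$. By \eqref{eq:tail}, $Y$ has sub-Gaussian norm at most $c(B+HL^2)$. In each round, take enough samples to estimate $\mathcal R$ within $t=\iota\delta^2/6$ at $f$ and at every $f\langle f'\rangle$.

The stopping threshold is $4t$. Each replacement therefore lowers $\mathcal R$ by at least $2t$, and the total decrease is at most $\E\bar Y^2\le B^2$. This bounds the number of rounds. At termination, $\mathcal R(f)-\mathcal R(f\langle f^\circ\rangle)\le6t$. The interval $[f^\circ-2\delta,f^\circ+2\delta]$ contains $\bar Y$, so pointwise
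\[
(f-\bar Y)^2-(f\langle f^\circ\rangle-\bar Y)^2\ge(f-f\langle f^\circ\rangle)^2 .
\]
By Markov's inequality, $|f-f\langle f^\circ\rangle|\le\delta$ except with probability $6t/\delta^2=\iota$. In that case $|f-q|\le3\delta+\zeta\le4\delta$.
\end{proof}

\subsection{The Four Steps}

\textbf{Search.} Compare the actual run of the searcher with a second run that uses the same randomness, but in which each $f_i$ is projected onto $[q-4\delta,q+4\delta]$. The runs agree unless some query of the actual run has error above $4\delta$. By Lemma \ref{lem:critic}, this has probability at most $\zeta/\kappa$.

Since $4\delta\le\theta$, Definition \ref{def:search} applies to the second run at every state. Its inequality extends from sets to $[0,1]$-valued functions by integrating over level sets, so it is preserved by noising. Averaging over $s$ gives
\begin{equation}\label{eq:s1}
\Pi^\star(E)\le\kappa\,\sfS(E)+2\zeta\qquad\text{for every measurable set $E$ of pairs }(s,x).
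\end{equation}

\textbf{Cover.} The objectives take values in $[0,B]$. Estimate them within $\zeta/(2\kappa)$, and write $\ell^\circ=\ell_{\psi^\circ}$. Comparing $\psi^j$ with $\psi^\circ$, and using $\bar\ell_{j-1}\le\bar\ell_N$, gives
\[
\E_\sfS(\bar\ell_j-\bar\ell_{j-1})\ge\E_\sfS(\ell^\circ\wedge B-\bar\ell_N)_+-\zeta/\kappa .
\]
The left sides sum to at most $B$. Hence $\E_\sfS(\ell^\circ\wedge B-\bar\ell_N)_+\le B/N+\zeta/\kappa\le2\zeta/\kappa$. By Markov's inequality and \eqref{eq:s1},
\[
\Pi^\star\big(\ell^\circ\wedge B>\bar\ell_N+1\big)\le4\zeta .
\]
Next, $\He^2(\Pi^\star,\Pi_{\psi^\circ})\le\zeta$ by Assumption \ref{ass:real}. On the set $\{\ell^\circ<q-v-2\}$ we have $\dd\Pi_{\psi^\circ}/\dd\Pi^\star<e^{-2}$. So this set has $\Pi^\star$-mass at most $\zeta/(1-e^{-1})^2\le3\zeta$.

Outside these two sets, $q-v\le\bar\ell_N+3$, because $q-v\le B$. Also $\Phi\ge e^{\bar\ell_N}/(N+1)$. The importance weight $W=\dd\Pi^\star/\dd\bar\Pi=e^{q-v}/\Phi$ therefore satisfies
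\begin{equation}\label{eq:s2}
\Pi^\star\big(W>e^3(N+1)\big)\le7\zeta .
\end{equation}

\textbf{Reweight.} Let $\sfR^\star$ be defined like $\sfR$, with $q$ in place of $f$. Its selection probabilities are proportional to $W$, which has mean one under $\bar\Pi(\cdot|s)$. Let $x^2,\dots,x^m$ be independent draws from $\bar\Pi(\cdot|s)$. By symmetry and Jensen's inequality,
\[
\frac{\dd\sfR^\star}{\dd\Pi^\star}(s,x)=\E\frac{m}{W(s,x)+\sum_{i=2}^mW(s,x^i)}\ge\frac m{W(s,x)+m-1}\ge1-\frac{W(s,x)}m .
\]
With \eqref{eq:s2}, this gives $\TV(\sfR^\star,\Pi^\star)\le8\zeta$, and so $\He^2(\sfR^\star,\Pi^\star)\le16\zeta$.

Now use the same $m$ candidates for $\sfR$ and $\sfR^\star$. Except with probability $\zeta$, all of them have $|f-q|\le4\delta$. In that case the divergence between the two selection laws is
\[
\log\E e^{f-q}-\E(f-q)\le8\delta^2
\]
by Hoeffding's lemma, where the expectation is over the ideal selection. Thus $\He^2(\sfR,\sfR^\star)\le8\delta^2+2\zeta\le10\zeta$. The triangle inequality gives
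\begin{equation}\label{eq:s3}
\He(\sfR,\Pi^\star)\le8\sqrt\zeta,\qquad\He(\sfR,\Pi_{\psi^\circ})\le9\sqrt\zeta .
\end{equation}

\textbf{Refit.} We have $\sfR\le m\bar\Pi$ and $\log m\le cU$. By \eqref{eq:tail}, each $\ell_\psi$ has sub-Gaussian norm at most $cL^2\sqrt U$ under $\sfR$. Estimate the means within $\zeta/2$. Then
\[
\KL(\sfR\|\Pi_{\psi_h})\le\KL(\sfR\|\Pi_{\psi^\circ})+\zeta .
\]
Lemma \ref{lem:shift} and convexity give $\int\sfR^2/\Pi_{\psi^\circ}\le m^2e^{4L^2}$. By Lemma \ref{lem:hk} with $t=\zeta$ and by \eqref{eq:s3}, the right side above is at most $cU\zeta$. Using \eqref{eq:he} and \eqref{eq:s3} again, we get $\He^2(\Pi_{\psi_h},\Pi^\star)\le cU\zeta$.

Finally, $q-v\ge-B$ gives $\int\Pi_{\psi_h}^2/\Pi^\star\le e^{B+L^2}$. A second use of Lemma \ref{lem:hk} yields
\[
\E_{\mu_h}D_h=\KL(\Pi_{\psi_h}\|\Pi^\star)\le cU^2\zeta .
\]
This constant $c$ does not depend on $c_0$. Taking $c_0\ge c$ proves \eqref{eq:ind} for $h$.\qed

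\section{Proofs of Theorems \ref{thm:main} and \ref{thm:bandit}}

In the first three subsections, $g$ is a landscape as in Assumption \ref{ass:modes}, $\pi=\pi_g$ and $u_t=\dd\rho_t/\dd\pi$. The flow \eqref{eq:flow} is reversible for $\pi$, with Dirichlet form $\calE(\varphi)=\int\|\nabla\varphi\|^2\dd\pi$ and core $C_c^\infty$. In particular, $u_{t'+t}(x)=\E_xu_{t'}(X_t)$.

\subsection{Coverage without Mixing}

Condition \eqref{eq:reach} covers only a fraction $\alpha$ of each mode. The next lemma makes the missed mass exponentially small, at a rate that involves neither the weights nor the barriers.

\begin{lemma}\label{lem:fk}
Let $T_1=\frac3{\alpha\nu}\log\frac{2e}\zeta$ and $\kappa_1=\nu T_1/\alpha$. Let $\bar\rho$ be the average of $\rho_t$ over $[T_0,T_0+T_1]$. Then $\pi(E)\le\kappa_1\bar\rho(E)+\zeta/2$ for all $E$.
\end{lemma}
\begin{proof}
Let $G=\{u_{T_0}\ge\alpha\}$. If $\varphi\in C_c^\infty$ has mean $\bar\varphi$ under $\pi_i$, then \eqref{eq:reach} gives
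\[
\alpha\bar\varphi^2\le\int_G\bar\varphi^2\dd\pi_i\le2\int_G\varphi^2\dd\pi_i+2\Var_{\pi_i}(\varphi).
\]
Hence $\int\varphi^2\dd\pi_i\le\frac3\alpha\big(\int_G\varphi^2\dd\pi_i+\Var_{\pi_i}(\varphi)\big)$. Apply the Poincar\'e inequality of $\pi_i$ and average over the mixture:
\begin{equation}\label{eq:ground}
\calE(\varphi)+\nu\int_G\varphi^2\dd\pi\ge\frac{\alpha\nu}3\int\varphi^2\dd\pi .
\end{equation}

Let $O=\int_0^{T_1}\mathbf 1_G(X_t)\dd t$. By the Feynman--Kac formula, $x\mapsto\E_xe^{-\nu O}$ is the image of the constant $1$ under the self-adjoint semigroup, at time $T_1$, whose form is the left side of \eqref{eq:ground}. Together with Jensen's inequality, this gives
\[
\int e^{-\nu\E_xO}\pi(\dd x)\le\int\E_xe^{-\nu O}\pi(\dd x)\le e^{-\alpha\nu T_1/3}=\frac\zeta{2e}.
\]
So $\E_xO\ge1/\nu$ outside a set of $\pi$-mass at most $\zeta/2$. Outside that set,
\[
\frac{\dd\bar\rho}{\dd\pi}(x)=\frac1{T_1}\int_0^{T_1}\E_xu_{T_0}(X_t)\dd t\ge\frac\alpha{T_1}\E_xO\ge\frac1{\kappa_1}.\qedhere
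\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $T=T_0+T_1$ and $\theta=1/(2p\beta T)$. Use central differences of half-width $\sqrt{\theta/\beta}$. If all answers are within $\theta$ of $g$, each coordinate of $\widehat\nabla-\nabla g$ is at most $\frac32\sqrt{\beta\theta}$ in absolute value.

Let $\underline t$ be $t$ rounded down to a multiple of $\Delta\le1$. Let $P$, $P'$ and $\widehat P$ be the laws on $[0,T]$ of the diffusions with noise $\sqrt2\,\dd W_t$, initial law $\xi$, and drifts
\[
\nabla g(X_t)-X_t,\qquad\nabla g(X_{\underline t})-X_t,\qquad\widehat\nabla(X_{\underline t})-X_t .
\]
The update \eqref{eq:ag} simulates $\widehat P$ exactly.

Under $P$, the process is a stationary Ornstein--Uhlenbeck process plus a term of norm at most $L$. So its drift has $L^2$ norm at most $\sqrt p+2L$, and $\E\|X_t-X_{\underline t}\|^2\le10\Delta(p+L^2)$. Girsanov's theorem applies because $\nabla g$ is bounded, and gives
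\[
\KL(P\|P')=\frac14\int_0^T\E\|\nabla g(X_t)-\nabla g(X_{\underline t})\|^2\dd t\le3\beta^2T\Delta(p+L^2).
\]
By Pinsker's inequality, an inverse polynomial $\Delta$ makes $\TV(P,P')\le\zeta/(4\kappa_1)$.

The noise shift between $P'$ and $\widehat P$ has total squared size at most $\frac T2\cdot\frac94p\beta\theta\le1$. Apply Lemma \ref{lem:shift} with $t=\zeta/(4\kappa_1)$, average over the stopping time, and use Lemma \ref{lem:fk}. The output law $\rho$ then satisfies
\[
\pi(E)\le\frac{e\kappa_1^2}\zeta\,\rho(E)+\zeta .
\]
So the searcher $(e\kappa_1^2/\zeta,\zeta,\theta)$-covers $g$ with $n=2p\lceil T/\Delta\rceil$ queries.

Both $1/\theta$ and $U$ grow only logarithmically in $1/\zeta$. Hence \eqref{eq:cond} and $\delta\le\epsilon$ hold for some $\zeta$ that is inverse polynomial in the listed parameters. Theorem \ref{thm:search} finishes the proof.\qed

\subsection{Proof of Proposition \ref{prop:ex}}

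(a) Put $o=\sqrt{8\alpha}\le1$. The overlap condition gives $\pi_i\{\rho_{T_0}\ge o\pi_i/2\}\ge o/2$. Also $\pi_i\{\pi_i<o\pi/4\}\le o/4$. So $u_{T_0}\ge o^2/8=\alpha$ on a set of $\pi_i$-mass at least $o/4\ge\alpha$.

(b) An invariant function has the same law under every $\pi_i$, and hence under $\pi$. So the $\nu$-Poincar\'e inequality holds under $\pi$ for invariant functions. Each $u_t$ is invariant, and $\Var_\pi(u_0)\le e^B$. Since $\frac{\dd}{\dd t}\Var_\pi(u_t)=-2\calE(u_t)$, we get $\Var_{\pi_i}(u_{T_0})=\Var_\pi(u_{T_0})\le e^{-3}$. Chebyshev's inequality gives $\pi_i\{u_{T_0}<1/2\}\le4e^{-3}<1/2$.\qed

\subsection{Proof of Theorem \ref{thm:bandit}}

Let $n=\lceil(4A/\zeta)^{1/\omega}\rceil$ and $\theta=n^{-1/2}$. The searcher adds independent $\calN(0,1)$ noise to each answer and runs the bandit procedure.

With exact answers, its output law $\rho^0$ has $\KL(\rho^0\|\pi_g)\le\zeta/4$. So $\pi_g(E)\le2\rho^0(E)+\zeta/2$ by \eqref{eq:he}. Errors of size $\theta$ shift the noise by a total squared size of at most $n\theta^2=1$. By Lemma \ref{lem:shift}, the resulting law $\rho$ satisfies $\rho^0(E)\le\zeta/4+e\rho(E)/\zeta$.

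The searcher therefore $(2e/\zeta,\zeta,\theta)$-covers $g$, with $\theta\ge\frac12(\zeta/4A)^{1/(2\omega)}$. Since $1/(2\omega)<1$, both \eqref{eq:cond} and $\delta\le\epsilon$ hold for an inverse polynomial $\zeta$. Theorem \ref{thm:search} applies.\qed

\section{Proofs of the Lower Bounds}

Both constructions have states $(j,\varsigma)\in\{1,\dots,p\}\times\{\pm1\}$. The initial and exploratory distributions are uniform. For an odd function $\phi:\R\to[-1,1]$, the transitions are
\[
P\big((j,\varsigma)\,|\,s,a\big)=\frac{1+\varsigma\phi(a_j)}{2p},
\]
so $C=2$. If $v(j,\varsigma)=\bar v+d\,\varsigma y_j$ for some $y\in\{\pm1\}^p$, then
\begin{equation}\label{eq:signal}
(Pv)(s,a)=\bar v+\frac dp\sum_jy_j\phi(a_j).
\end{equation}
Thus the optimal values of the next states create a slope toward $y$. A learner that has not attained those values does not see the slope.

\subsection{Proof of Theorem \ref{thm:half}}

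\textbf{Construction.} Let $\phi$ be the projection onto $[-1,1]$, and let $\chi_y(a)=1\wedge\min_j(y_ja_j)_+$. The sets $\{\chi_y>0\}$ are the disjoint open orthants, and $\xi(\chi_y=1)\ge7^{-p}$.

An instance is given by $y^1,\dots,y^H\in\{\pm1\}^p$, with $y^0=(1,\dots,1)$. At step $h$, the state $(j,\varsigma)$ is \emph{rich} if $\varsigma=y^{h-1}_j$ and \emph{poor} otherwise. The reward is $\tau\Lambda_h\chi_{y^h}(a)$ at rich states and zero at poor states.

Put $d_h=2^{-h}$ for $1\le h\le H$ and $d_{H+1}=0$. We choose the heights $\Lambda_h$ backward, so that $v_h=\bar v_h+d_h$ at rich states and $v_h=\bar v_h-d_h$ at poor states. If this holds at step $h+1$, then by \eqref{eq:signal} the poor and rich landscapes at step $h$ are, with $y=y^h$,
\[
g_y^-=\bar v_{h+1}+\frac{d_{h+1}}p\sum_jy_j\phi(a_j),\qquad g_y^+=g_y^-+\Lambda_h\chi_y .
\]
We need $\int e^{\Lambda_h\chi_y}\dd\pi_{g_y^-}=e^{2d_h}$. The density of $\pi_{g_y^-}$ relative to $\xi$ lies in $[e^{-1/2},e^{1/2}]$. At $\Lambda_h=1/2$, the integral is at most $1+2\cdot2^{-p}\le e^{2d_h}$. At $\Lambda_h=3p$, it is at least $e^{-1/2}(e^3/7)^p\ge e\ge e^{2d_h}$. So there is a solution $\Lambda_h\in[1/2,3p]$. By sign symmetry, $\Lambda_h$ and $\bar v_h$ do not depend on the instance.

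The rewards lie in $[0,1]$ and the landscapes are $(3p+1)$-Lipschitz. There are at most $p4^p$ possible functions $q_h$. Take these as $\calF$ and their exact scores as $\calG$. Proposition \ref{prop:rep} makes $\eapp$ arbitrarily small.

\textbf{The bandit rate.} Let $\calL_h=\{g_y^\pm\}_y$. Under $\pi_{g_y^\pm}$, the orthant of $y$ has mass at most $2d_h+e^{1/2}2^{-p}\le4d_h$. The log-normalizers within $\calL_h$ differ by at most $2d_h$. Hence for all $g,g'\in\calL_h$,
\begin{equation}\label{eq:diam}
\KL(\pi_{g'}\|\pi_g)\le4d_h\Lambda_h+2d_{h+1}+2d_h\le15p\,d_h .
\end{equation}
The bandit procedure uses half of its queries to compute an estimate $\hat y$.
\begin{itemize}
\item If $h<H$, it spreads them over the unit vectors, where $g(e_j)=\bar v_{h+1}+d_hy_j/(2p)$, and reads off the signs. For $n\ge4p$, it errs with probability at most $p\exp(-nd_h^2/(32p^3))$.
\item If $h=H$, it spreads them over the $2^p$ sign vectors and takes the largest mean. For $n\ge4^{p+1}$ and a rich landscape, it errs with probability at most $2^p\exp(-n2^{-p}/128)$. The poor landscapes at this step all coincide.
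\end{itemize}
It uses the other half at $a=\hat y$ to decide between rich and poor. Since $\Lambda_h\ge1/2$, this adds an error probability of at most $e^{-n/64}$.

By $e^{-t}\le\min\{t^{-1},t^{-1/2}\}$, the estimate $\hat g$ is wrong with probability at most $cp^3/(d_h\sqrt n)$. For the excluded small values of $n$ this bound exceeds one, so any $\hat g\in\calL_h$ will do. The procedure outputs a sample from $\pi_{\hat g}$. By convexity of $\KL$ and \eqref{eq:diam}, its error is at most $cp^4/\sqrt n$.

\textbf{Hardness.} Draw $y^1,\dots,y^H$ independently and uniformly. Run the learner on the MDP with the same transitions and zero rewards. Its queries and output in this run are independent of the $y^h$. The run on the true instance is identical unless some query lies in the hidden orthant of its step, which has probability at most $1/4$.

By Markov's inequality, except with probability $10\cdot2^{-p}$, the output gives the orthant of $y^1$ an average mass of at most $0.1$ over the rich states of step $1$. The optimal policy gives it mass at least $1-e^{-2d_1}>0.6$ at those states. By the inequalities of Pinsker and Jensen, the average divergence over these states is at least $1/2$. They have probability $1/2$, so \eqref{eq:pdl} gives $J^\star-J(\hat\pi)\ge\tau/4$.

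This happens with probability at least $3/4-10/64>1/2$ over the instance and the run. The same bound therefore holds for some fixed instance.\qed

\subsection{Proof of Theorem \ref{thm:disc}}

\textbf{Construction.} Let $\phi(t)=\sin(t/24)$ and $d=576p$. Let $R\in(10,12)$ solve $R=12\cos(R/24)$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$.

An instance is a vector $y\in\{\pm1\}^p$, and the state $(j,\varsigma)$ is rich if $\varsigma=y_j$. Write $x=a-Ry$. The reward is $\chi(\|x\|/\sqrt p)$ at rich states and zero at the others.

Put $g(a)=288\sum_jy_j\sin(a_j/24)$. The potential $V_0=\|a\|^2/2-g$ of $\pi_g$ is $\frac12$-strongly convex, with minimum at $Ry$. Thus $\langle x,\nabla V_0\rangle\ge\|x\|^2/2$. Integration by parts gives $\E_{\pi_g}\|x\|^2\le2p$, and so $\pi_g(\|x\|\le3\sqrt p)\ge7/9$. Hence some $\Lambda\in[2d,2d+1]$ satisfies
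\[
\int e^{\Lambda\chi(\|x\|/\sqrt p)}\dd\pi_g=e^{2d}.
\]
By symmetry, $\Lambda$ does not depend on $y$. Set $\tau=1/\Lambda$ and $\bar v=2d+2\log\int e^g\dd\xi$.

By \eqref{eq:signal}, $v(j,\varsigma)=\bar v+d\,\varsigma y_j$ solves the soft Bellman equation. The landscapes are $\bar v/2+g$ at poor states and $\bar v/2+g+\Lambda\chi(\|x\|/\sqrt p)$ at rich states. They have the stated smoothness. Since $g$ is odd, Jensen's inequality gives $\bar v\ge2d$. So $J^\star=\tau\bar v\ge0.99$.

\textbf{Isoperimetry.} Let $\pi\propto e^{-V}$ be the optimal policy at any state, and let $\calE(\varphi)=\int\|\nabla\varphi\|^2\dd\pi$. Since $\chi$ is nonincreasing, $\langle x,\nabla V\rangle\ge\|x\|^2/2$. For bounded smooth $\varphi$ with bounded gradient, integration by parts gives
\[
\frac12\int\|x\|^2\varphi^2\dd\pi\le p\int\varphi^2\dd\pi+2\int\varphi\langle x,\nabla\varphi\rangle\dd\pi\le p\int\varphi^2\dd\pi+\frac14\int\|x\|^2\varphi^2\dd\pi+4\calE(\varphi).
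\]
Shift $\varphi$ to have mean zero on the ball $\{\|x\|\le3\sqrt p\}$. Let $I_1$ and $I_2$ be the integrals of $\varphi^2\dd\pi$ inside and outside the ball. On the ball $V$ is $\frac12$-strongly convex, so $I_1\le2\calE(\varphi)$ by the Brascamp--Lieb inequality. The display gives $9pI_2\le4p(I_1+I_2)+16\calE(\varphi)$. For $p\ge20$, it follows that $\Var_\pi(\varphi)\le I_1+I_2\le4\calE(\varphi)$.

Next write $\pi=e^F\xi$, where $|F|$ and $\|\nabla F\|^2$ are $O(p)$. The Gaussian LSI, applied to $\varphi e^{F/2}$, gives
\[
\Ent_\pi(\varphi^2)\le4\calE(\varphi)+O(p)\int\varphi^2\dd\pi .
\]
Rothaus' lemma \cite[Lemma 5.1.4]{bgl} states that $\Ent_\pi(\varphi^2)\le\Ent_\pi((\varphi-\E_\pi\varphi)^2)+2\Var_\pi(\varphi)$. Combining the last three inequalities gives $\Ent_\pi(\varphi^2)\le O(p)\calE(\varphi)$, which is the claimed LSI.

\textbf{Hardness.} Fix an action $a$. Any two vectors $y$ with $\|a-Ry\|<4\sqrt p$ differ in fewer than $16p/R^2\le0.16p$ coordinates. By Hoeffding's inequality, such vectors form a fraction at most $e^{-p/5}$ of the cube.

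Draw $y$ uniformly and compare with the run on zero rewards, as before. The two runs agree except with probability $1/4$. Except with a further probability $10e^{-p/5}<1/4$, the output gives the ball $\{\|a-Ry\|<4\sqrt p\}$ an average mass of at most $0.1$ over the states. Every state distribution is at most twice the uniform one, and the regularizer is nonnegative. Hence $J(\hat\pi)\le2\cdot0.1/(1-\gamma)=0.4$, while $J^\star\ge0.99$. Averaging over $y$ gives an instance with the claimed failure probability.\qed

\end{document}
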